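# A short proof of the conditional limit theorem for species variety under a two parameter Poisson–Dirichlet prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ observations from a two parameter Poisson–Dirichlet process, with $\sigma\in(0,1)$ and $\theta>-\sigma$, display $j$ species. Favaro, Lijoi, Mena and Prünster (2009) showed that the number of new species in $m$ further observations, divided by $m^\sigma$, converges almost surely and in every mean. The limit is distributed as the product of independent beta and generalized Mittag–Leffler variables. We give a short proof of this theorem. It rests on an exact identity in distribution, valid for every $m$, which links the number of new species to its limit through two gamma variables. The identity is proved by induction from one integration by parts. The limit law then follows from Chebyshev's inequality, with no moment problem, transform inversion or continuous time embedding. The formulae for finite $m$ follow from the same identity.

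*Key words and phrases:* Asymptotics; Bayesian nonparametrics; Beta–gamma algebra; Mittag–Leffler distribution; Species sampling; Two parameter Poisson–Dirichlet process.

## 1 Introduction

Predicting how many species remain to be seen is a classical problem of ecology and, more recently, of genomics. A basic sample $X_1,\dots,X_n$ displays $K_n$ distinct species, and the quantity to be predicted is the number $K_m^{(n)}=K_{n+m}-K_n$ of species that $m$ more observations will add. In the Bayesian nonparametric treatment of Lijoi, Mena and Prünster (2007), the observations are independent and identically distributed (i.i.d.) given a discrete random probability measure $\tilde P$.

Favaro, Lijoi, Mena and Prünster (2009) took $\tilde P$ to be a two parameter Poisson–Dirichlet process with $\sigma\in(0,1)$ and $\theta>-\sigma$. They found the conditional moments of $K_m^{(n)}$. Their main theorem states that, given $K_n$, the ratio $K_m^{(n)}/m^\sigma$ converges to an explicit random variable, and so extends the unconditional theorem of Pitman (2006, Theorem 3.8). They obtain convergence from a likelihood ratio martingale. To identify the limit, they compute moments from the posterior law of $\tilde P$ and the known unconditional moments, and then expand a characteristic function.

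Other routes are available. Cerquetti (2010) reduces the conditional theorem to Pitman's, which is taken as known. Feng and Hoppe (1998) reprove the unconditional result by embedding the sample in a continuous time process; see also Pitman (2006, Section 3.4) and, for triangular urns, Janson (2006). Bercu and Favaro (2024) treat the unconditional case with a linear martingale and a recursion for falling factorial moments. The most economical argument we know of comes from urn theory and covers the conditional case as well; see Kuba (2024, Theorems 4 and 5). It combines the linear martingale with rising factorial moments. The limit is identified by finding the asymptotics of all moments, checking that the limiting moments determine a distribution, and matching them with those of the candidate law.

Our aim is to dispense with this indirect identification. We show that a gamma variable with random shape $j+\theta/\sigma+K_m^{(n)}$ has exactly the law of the candidate limit times the $\sigma$-th power of an independent gamma variable with shape $\theta+n+m$. Since a gamma variable with large shape is relatively close to its mean, the limit law can be read off.

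Some ingredients are known. The linear martingale, which we keep for almost sure convergence, is that of the papers just cited. The case $m=0$ of the identity is classical gamma–stable algebra (see Pitman and Yor, 1997), of the kind Favaro et al. (2009) use for simulation. The unconditional form of the identity is implicit in Dolera and Favaro (2020), where it arises from the exact law of $K_n$ and generalized factorial coefficients. Related identities appear in Ho, James and Lau (2021). What appears to be new is the direct inductive proof of the identity and its use to prove the limit theorem.

Section 2 describes the model and states the results. Section 3 applies the argument to two related limit laws. The proofs are collected in the Appendix.

## 2 Conditional formulae for the number of new species

Throughout, $\sigma\in(0,1)$ and $\theta>-\sigma$. Let $V_k\sim\mathrm{Beta}(1-\sigma,\theta+k\sigma)$, $k\ge1$, be independent. The $\mathrm{PD}(\sigma,\theta)$ process $\tilde P$ places the masses $V_k\prod_{i<k}(1-V_i)$ at i.i.d. locations, which have a non-atomic law and are independent of the $V_k$. Given $\tilde P$, the observations $X_1,X_2,\dots$ are i.i.d. from $\tilde P$. The only property of the model that we need is its prediction rule (Pitman, 1995, 2006): for every $N\ge1$,

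$$
P\big[X_{N+1}\notin\{X_1,\dots,X_N\}\mid X_1,\dots,X_N\big]=\frac{\theta+\sigma K_N}{\theta+N}. \tag{1}
$$

We write $(x)_r=\Gamma(x+r)/\Gamma(x)$. The symbol $B_{c,d}$ denotes a beta variable, and $G_c$ a gamma variable with shape $c$ and unit scale, so that $E[G_c^r]=(c)_r$. If $C$ is a positive random variable, $G_C$ is gamma with shape $C$ conditionally on $C$. In every product of beta, gamma and other random factors below, the factors are independent.

Let $f_\sigma$ be the positive stable density, for which $\int_0^\infty e^{-uw}f_\sigma(w)\,dw=e^{-u^\sigma}$. For $q>-1$, the generalized Mittag–Leffler variable $Y_q$ has density

$$
f_{Y_q}(y)=\frac{\Gamma(q\sigma+1)}{\sigma\,\Gamma(q+1)}\,y^{q-1-1/\sigma}f_\sigma(y^{-1/\sigma}),\qquad y>0. \tag{2}
$$

Fix integers $1\le j\le n$ and put

$$
a=j+\frac{\theta}{\sigma},\qquad b=\theta+n,\qquad Z=B_{j+\theta/\sigma,\;n/\sigma-j}\;Y_{(\theta+n)/\sigma}. \tag{3}
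$$

The numbers $a$, $b$ and $b/\sigma-a=n/\sigma-j$ are all positive. Our first result is the identity on which the others depend.

**Proposition 1.** *Under the $\mathrm{PD}(\sigma,\theta)$ model, conditionally on $K_n=j$, for every $m\ge0$,*

$$
G_{a+K_m^{(n)}}\;\overset{d}{=}\;Z\,G_{b+m}^{\,\sigma}. \tag{4}
$$

The reason is a cancellation. Raising the shape of a gamma variable from $c$ to $c+1$ changes the distribution function of its logarithm by $-1/c$ times its derivative. On the left of (4), the shape $c$ is raised with probability $\sigma c/(b+m)$, so $c$ drops out and the factor $\sigma/(b+m)$ remains. On the right, the shape $b+m$ is always raised, and the exponent $\sigma$ produces the same factor.

Taking moments in (4) recovers Proposition 1 of Favaro et al. (2009). It involves the non-central Stirling numbers

$$
S(r,\nu;\gamma)=\frac1{\nu!}\sum_{l=0}^{\nu}(-1)^{\nu-l}\binom{\nu}{l}(l+\gamma)^r,
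$$

which play no part in the limit theorem.

**Proposition 2.** *Under the $\mathrm{PD}(\sigma,\theta)$ model, for all integers $m\ge0$ and $r\ge1$,*

$$
E\big[(K_m^{(n)})^r\mid K_n=j\big]=\sum_{\nu=0}^r(-1)^{r-\nu}(a)_\nu\,S(r,\nu;a)\,\frac{(b+\nu\sigma)_m}{(b)_m}. \tag{5}
$$

*Given $K_n=j$, the expected number of new species and the probability that $X_{n+m+1}$ is a new species are, respectively,*

$$
a\left\{\frac{(b+\sigma)_m}{(b)_m}-1\right\}\qquad\text{and}\qquad \hat D_m^{(n,j)}=\frac{\sigma a}{b}\,\frac{(b+\sigma)_m}{(b+1)_m}. \tag{6}
$$

The estimated sample coverage is then $1-\hat D_m^{(n,j)}$.

Dividing (4) by $m^\sigma$ leads to the main theorem, which is Proposition 2 of Favaro et al. (2009).

**Proposition 3.** *Under the $\mathrm{PD}(\sigma,\theta)$ model, conditionally on $K_n=j$, as $m\to\infty$,*

$$
\frac{K_m^{(n)}}{m^\sigma}\longrightarrow Z_{n,j}
$$

*almost surely and in the $p$-th mean for every $p>0$. The limit satisfies*

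$$
Z_{n,j}\overset{d}{=}B_{j+\theta/\sigma,\;n/\sigma-j}\;Y_{(\theta+n)/\sigma},
$$

*with independent factors, and for every real $r\ge0$,*

$$
E[Z_{n,j}^{\,r}]=\Big(j+\frac{\theta}{\sigma}\Big)_r\,\frac{\Gamma(\theta+n)}{\Gamma(\theta+n+r\sigma)}. \tag{7}
$$

## 3 Applications to related limit laws

The proofs use the particular form of $Z$ in (3) only to verify the case $m=0$ of (4), namely

$$
Z\,G_b^{\,\sigma}\overset{d}{=}G_a. \tag{8}
$$

Hence any positive random variable $Z$ satisfying (8) has the law of $Z_{n,j}$. Two known results follow.

The first is the representation of Cerquetti (2010),

$$
Z_{n,j}\overset{d}{=}Y_{j+\theta/\sigma}\,B_{\theta+j\sigma,\;n-j\sigma}^{\,\sigma}.
$$

Indeed, $B_{\sigma a,\,b-\sigma a}\,G_b\overset{d}{=}G_{\sigma a}$, and $Y_a\,G_{\sigma a}^{\,\sigma}\overset{d}{=}G_a$ by (10) below.

The second is Pitman's unconditional theorem, for all $\theta>-\sigma$. Take $n=j=1$, so that the conditioning is void. By (2), $W=Y_{\theta/\sigma}^{-1/\sigma}$ has density proportional to $w^{-\theta}f_\sigma(w)$. The density of $G_{\theta+1}/W$ is therefore proportional to

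$$
u^{\theta}\int_0^\infty w\,e^{-uw}f_\sigma(w)\,dw=\sigma\,u^{\theta+\sigma-1}e^{-u^\sigma}.
$$

Thus $Y_{\theta/\sigma}\,G_{\theta+1}^{\,\sigma}\overset{d}{=}G_{1+\theta/\sigma}$, which is (8). Consequently $K_N/N^\sigma$ converges, almost surely and in every mean, to a variable with the law of $Y_{\theta/\sigma}$.

## 4 Concluding remarks

For $\sigma\in(0,1)$ and $\theta>-\sigma$, the single identity (4) yields both the estimators and the limit law of Favaro et al. (2009). The proof needs neither the posterior law of $\tilde P$, nor the exact law of $K_m^{(n)}$, nor any unconditional limit theorem or moment formula.

The saving over the urn-theoretic moment argument lies in the identification of the limit. The candidate law is present from $m=0$ onwards, so it never has to be recovered from its moments or from a transform. Stirling's formula and Carleman's criterion are not needed, and (7) is a by-product. Higher moments enter only as an upper bound, to obtain convergence in mean.

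## 5 Appendix

All probabilities and expectations concerning the sample are conditional on $K_n=j$. Put $A_m=a+K_m^{(n)}$, and let $\mathscr F_m$ be generated by $X_1,\dots,X_{n+m}$. Then $A_0=a$, each increment of $(A_m)$ is $0$ or $1$, and (1) becomes

$$
P[A_{m+1}=A_m+1\mid\mathscr F_m]=\frac{\sigma A_m}{b+m}. \tag{9}
$$

### A.1. Proof of Proposition 1

*The case $m=0$.* Let $q>0$. By (2), $W=Y_q^{-1/\sigma}$ has density proportional to $w^{-q\sigma}f_\sigma(w)$. Hence the density of $G_{q\sigma}/W$ at $u>0$ is proportional to

$$
\int_0^\infty w\,(uw)^{q\sigma-1}e^{-uw}\,w^{-q\sigma}f_\sigma(w)\,dw=u^{q\sigma-1}e^{-u^\sigma}.
$$

Raising $G_{q\sigma}/W$ to the power $\sigma$ gives

$$
Y_q\,G_{q\sigma}^{\,\sigma}\overset{d}{=}G_q. \tag{10}
$$

Take $q=b/\sigma$. The elementary relation $B_{c,d}\,G_{c+d}\overset{d}{=}G_c$ then yields $Z\,G_b^{\,\sigma}\overset{d}{=}B_{a,\,b/\sigma-a}\,G_{b/\sigma}\overset{d}{=}G_a$.

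*The induction step.* Let $F_c(t)=P[\log G_c\le t]$. Its derivative $F_c'(t)=\exp(ct-e^t)/\Gamma(c)$ is bounded. Integrating $\int_0^{e^t}x^ce^{-x}\,dx$ by parts gives

$$
F_{c+1}-F_c=-\frac1c\,F_c'. \tag{11}
$$

The logarithms of the left and right sides of (4) have distribution functions

$$
L_m(t)=E\big[F_{A_m}(t)\big],\qquad R_m(t)=E\left[F_{b+m}\Big(\frac{t-\log Z}{\sigma}\Big)\right].
$$

Both may be differentiated under the expectation, because $A_m$ takes finitely many values and $F'_{b+m}$ is bounded. By (9) and (11),

$$
L_{m+1}(t)-L_m(t)=E\left[\frac{\sigma A_m}{b+m}\big\{F_{A_m+1}(t)-F_{A_m}(t)\big\}\right]=-\frac{\sigma}{b+m}\,L_m'(t).
$$

By (11) and the chain rule,

$$
R_{m+1}(t)-R_m(t)=-\frac1{b+m}\,E\left[F_{b+m}'\Big(\frac{t-\log Z}{\sigma}\Big)\right]=-\frac{\sigma}{b+m}\,R_m'(t).
$$

The two recursions coincide and $L_0=R_0$. Hence $L_m=R_m$ for every $m$. $\square$

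### A.2. Proof of Proposition 2

For real $r\ge0$, the $r$-th moments of the two sides of (4) are

$$
E[(A_m)_r]=E[Z^r]\,(b+m)_{r\sigma}. \tag{12}
$$

The case $m=0$ gives $E[Z^r]=(a)_r/(b)_{r\sigma}$, and so

$$
E[(A_m)_r]=(a)_r\,\frac{(b+r\sigma)_m}{(b)_m}. \tag{13}
$$

Newton's forward difference formula reads $(x+a)^r=\sum_{\nu=0}^rS(r,\nu;a)\,x(x-1)\cdots(x-\nu+1)$ for integer $r$. At $x=-A_m$ it becomes

$$
(K_m^{(n)})^r=\sum_{\nu=0}^r(-1)^{r-\nu}S(r,\nu;a)\,(A_m)_\nu,
$$

and (13) gives (5). The quantities in (6) are $E[A_m]-a$ and, by (9), $\sigma E[A_m]/(b+m)$. Both follow from (13) with $r=1$. $\square$

### A.3. Proof of Proposition 3

Taking $r$-th moments in (4) at $m=0$ shows that $E[Z^r]$ is finite and equals the right side of (7). For $m\ge1$, write (4) as

$$
\frac{G_{A_m}}{m^\sigma}\overset{d}{=}Z\,U_m,\qquad U_m=\Big(\frac{G_{b+m}}{m}\Big)^{\sigma}. \tag{14}
$$

Since $|x^\sigma-1|\le|x-1|$ for $x\ge0$, we have $E[(U_m-1)^2]\le(b^2+b+m)/m^2\to0$. Taking means in (14) therefore gives $E[A_m]/m^\sigma\to E[Z]$.

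*Almost sure convergence.* By (9), $E[A_{m+1}\mid\mathscr F_m]=\{1+\sigma/(b+m)\}A_m$. Thus $A_m/E[A_m]$ is a positive martingale, and it has a finite almost sure limit. It follows that $A_m/m^\sigma$ and $K_m^{(n)}/m^\sigma$ converge almost surely to a common finite limit $Z_{n,j}$.

*The law of the limit.* Given $A_m$, the variable $G_{A_m}$ has mean and variance $A_m$. Hence

$$
E\left[\Big(\frac{G_{A_m}}{m^\sigma}-\frac{A_m}{m^\sigma}\Big)^2\right]=\frac{E[A_m]}{m^{2\sigma}}\longrightarrow0.
$$

By Chebyshev's inequality, the left side of (14) tends to $Z_{n,j}$ in probability and the right side tends to $Z$ in probability. So $Z_{n,j}\overset{d}{=}Z$, and (7) holds.

*Convergence in mean.* For every integer $r\ge1$, identity (4) and Jensen's inequality give

$$
E[A_m^r]\le E[G_{A_m}^{\,r}]=E[Z^r]\,E[G_{b+m}^{\,r\sigma}]\le E[Z^r]\,\{(b+m)_r\}^{\sigma}=O(m^{r\sigma}).
$$

The almost surely convergent sequence $K_m^{(n)}/m^\sigma$ is thus bounded in every $L^r$. Choosing $r>p$ shows that $|K_m^{(n)}/m^\sigma-Z_{n,j}|^p$ is uniformly integrable, so its mean tends to zero. $\square$

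## References

Bercu, B. and Favaro, S. (2024). A martingale approach to Gaussian fluctuations and laws of iterated logarithm for Ewens–Pitman model. *Stochastic Process. Appl.* **178**, 104493.

Cerquetti, A. (2010). On some Bayesian nonparametric estimators for species richness under two-parameter Poisson–Dirichlet priors. arXiv:1002.0535.

Dolera, E. and Favaro, S. (2020). A Berry–Esseen theorem for Pitman's $\alpha$-diversity. *Ann. Appl. Probab.* **30**, 847–869.

Favaro, S., Lijoi, A., Mena, R.H. and Prünster, I. (2009). Bayesian non-parametric inference for species variety with a two-parameter Poisson–Dirichlet process prior. *J. R. Stat. Soc. Ser. B* **71**, 993–1008.

Feng, S. and Hoppe, F.M. (1998). Large deviation principles for some random combinatorial structures in population genetics and Brownian motion. *Ann. Appl. Probab.* **8**, 975–994.

Ho, M.-W., James, L.F. and Lau, J.W. (2021). Gibbs partitions, Riemann–Liouville fractional operators, Mittag–Leffler functions, and fragmentations derived from stable subordinators. *J. Appl. Probab.* **58**, 314–334.

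Janson, S. (2006). Limit theorems for triangular urn schemes. *Probab. Theory Related Fields* **134**, 417–452.

Kuba, M. (2024). On Pólya–Young urn models and growth processes. arXiv:2406.19110.

Lijoi, A., Mena, R.H. and Prünster, I. (2007). Bayesian nonparametric estimation of the probability of discovering new species. *Biometrika* **94**, 769–786.

Pitman, J. (1995). Exchangeable and partially exchangeable random partitions. *Probab. Theory Related Fields* **102**, 145–158.

Pitman, J. (2006). *Combinatorial Stochastic Processes.* Lecture Notes in Mathematics 1875. Berlin: Springer.

Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* **25**, 855–900.
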